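# Evidence Logics with Borda Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logic of an agent who merges evidence orders by the Borda rule and recounts whenever states are ruled out. Models have finitely many states and sources, with no bound on either number. The static logic has a simple axiomatization and an NP-complete satisfiability problem. With public announcements, satisfiability is complete for the existential theory of the reals. With a modality for strict plausibility as well, it is polynomial-time equivalent to Hilbert's tenth problem over the rationals. The Copeland rule yields the same logics.

*Relational evidence logics*, introduced by Baltag and Occhipinti Liberman [1], represent each piece of evidence by a preorder on the possible states. An aggregator merges these preorders into the plausibility order on which beliefs are based. The aggregators studied in detail in [1], and in related work on priority merge [4], share two features:

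1. *States are compared two at a time.* Under intersection and lexicographic aggregation, the comparison of two states does not depend on any third state.
2. *The dynamics reduces to the statics.* The actions considered for these aggregators can be eliminated by reduction axioms.

The Borda rule is named in [1] as another admissible aggregator, but its logic is not developed. It lacks the first feature, since ruling out one state can reverse the ranking of two others. We ask how much a purely qualitative language can say about such reversals. It turns out that they let it express multiplication. Our results are for finite models with an unrestricted number of sources.

1. *The static logic is simple.* It adds one axiom to the logic of lexicographic models in [1], and satisfiability is NP-complete (Theorem 1).
2. *Update expresses real arithmetic.* With announcements, satisfiability is $\exists\mathbb R$-complete, and some formulas need doubly exponentially many states (Theorem 2).
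3. *Strict plausibility expresses rational arithmetic.* With a strict modality as well, satisfiability is equivalent to the solvability of polynomial equations in $\mathbb Q$ (Theorem 3). Recent preprints show that problem to be undecidable [2, 12].
4. *Real weights lead back to real arithmetic.* Weighting only the sources, or only the states, leaves the last logic unchanged. Weighting both makes it $\exists\mathbb R$-complete (Theorem 4).

In ordinary epistemic logic, announcements do not raise the complexity of satisfiability [8]. Real arithmetic is known to arise in probabilistic logics [6, 11], but those languages compare probabilities explicitly. Modal logics of social choice such as [16] fix the sets of voters and alternatives. The closest work on the Borda rule is Saari's description of the rankings it can induce on the subsets of a given set of candidates [13]. For given candidates, the constraints on the electorate are linear. Here a formula cannot control how many states satisfy a proposition, so unknown multiplicities multiply unknown margins. Multiplicities also appear in work on cloning in elections [5]. Our contrast between $\mathbb R$ and $\mathbb Q$ parallels a known one for geometric realizability [9, 15]. To our knowledge, the dynamic logic of Borda aggregation has not been studied before.

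## 1 Borda Evidence Models

**Evidence and scores.** As in [1], $Rwv$ means that $v$ is at least as plausible as $w$. We write $R[w]=\{v\mid Rwv\}$, and $R^<$ for the strict part of $R$.

**Definition 1 (Margins and scores).** Let $(R_i)_{i\in I}$ be a finite family of preorders on a finite set $W$. The *margin* of $w$ over $v$ is
$$m(w,v)=|\{i\mid R_i^<vw\}|-|\{i\mid R_i^<wv\}|.$$
Given an odd function $g:\mathbb Z\to\mathbb Q$ with $g(1)>0$, the *score* of $w$ is $\mathrm{sc}(w)=\sum_{v\in W}g(m(w,v))$. The aggregator $Ag_g$ ranks states by their scores.

The *Borda rule* has $g(k)=k$. For linear orders, its score is a positive affine transform of the usual Borda count. The *Copeland rule* has $g=\operatorname{sgn}$. All results stated for $g$ hold for every $g$ as in Definition 1.

**Definition 2 ($g$-model).** A *$g$-model* is a tuple $M=\langle W,(R_i)_{i\in I},V,Ag_g\rangle$. Here $W$ is finite and non-empty, $(R_i)_{i\in I}$ is a finite family of preorders that includes $W^2$, and $V$ is a valuation. For non-empty $P\subseteq W$, the *update* $M|P$ restricts $W$, $V$ and each $R_i$ to $P$. Its scores are computed from the restricted orders.

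We omit the priority order of [1], which these rules ignore. We also use an indexed family where [1] uses a set, so two sources that agree on the remaining states still count twice.

**Syntax and semantics.** The language $\mathscr L^!_<$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_0\varphi\mid\Box\varphi\mid\forall\varphi\mid[!\varphi]\varphi\mid\Box^<\varphi .$$
Dropping $\Box^<$ gives $\mathscr L^!$, and dropping announcements too gives $\mathscr L$. These two fragments are languages of [1]. The strict modality is familiar from preference logic [3].

**Definition 3 (Satisfaction).** Atoms and connectives are interpreted as usual, and at a state $w$:

- $\Box_0\varphi$ holds iff $R_i[w]\subseteq[\![\varphi]\!]$ for some $i$;
- $\Box\varphi$ holds iff $\varphi$ holds at all $v$ with $\mathrm{sc}(v)\ge\mathrm{sc}(w)$;
- $\Box^<\varphi$ holds iff $\varphi$ holds at all $v$ with $\mathrm{sc}(v)>\mathrm{sc}(w)$;
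- $\forall\varphi$ holds iff $\varphi$ holds everywhere;
- $[!\psi]\varphi$ holds iff $w\notin[\![\psi]\!]$ or $M|[\![\psi]\!],w\models\varphi$.

Belief, $B\varphi:=\forall\Diamond\Box\varphi$, amounts to truth at all states of highest score.

*Example 1 (The breakdown).* A fault lies in the battery ($b$), the cable ($c$) or the fuse ($f$). From most to least plausible, three mechanics rank these $b,c,f$ and two rank them $c,f,b$. The margins are $m(b,c)=m(b,f)=1$ and $m(c,f)=5$. The Borda scores of $b,c,f$ are $2,4,-6$, so the agent believes $c$. After learning $\neg f$, she believes $b$.

**Tournament models.** It is convenient to work with an algebraic semantics. Let $K$ be $\mathbb Q$ or $\mathbb R$.

**Definition 4 (Tournament model).** A *$K$-tournament model* is a tuple $T=\langle X,x,\mu,E,V\rangle$ consisting of:

- a finite non-empty set $X$ of points, with weights $x_a\in K_{>0}$;
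- margins $\mu:X^2\to K$ with $\mu(a,c)=-\mu(c,a)$;
- a family $E$ of subsets of $X$ with $X\in E$;
- a valuation $V$.

The update $T|P$ restricts everything to $P$. The score of $a$ in $T|P$ is
$$s_P(a)=\sum_{c\in P}x_c\,\mu(a,c).$$
Satisfaction is as in Definition 3, except that $\Box_0\varphi$ holds at $a$ iff $a\in e\subseteq[\![\varphi]\!]$ for some $e\in E$.

Omitted proofs are given in the appendix.

**Lemma 1 (Realization).** *A formula of $\mathscr L^!_<$ is satisfiable in a $g$-model iff it is satisfiable in a $\mathbb Q$-tournament model. The $g$-model can be chosen with all evidence orders total.*

In particular, the logic does not depend on $g$, so Borda and Copeland validate the same formulas.

**Lemma 2 (Small models).** *Let $\varphi\in\mathscr L^!_<$ have $n$ subformula occurrences. If $\varphi$ is satisfiable in a $K$-tournament model, it is satisfiable in one with at most $5n^2$ points and $n+1$ evidence sets. Hence satisfiability in $K$-tournament models reduces in polynomial time to the existential theory of the ordered field $K$.*

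## 2 The Logic of Borda Models

**Static logic.** The system $\mathsf L_B$ extends the system $\mathsf L_{\mathsf{lex}}$ of [1] by the axiom Tot.

| Component | Axioms and rules |
|---|---|
| Boolean | tautologies, modus ponens |
| $\forall$ | S5, necessitation |
| $\Box$ | S4, necessitation, $\forall\varphi\to\Box\varphi$ |
| $\Box_0$ | T, 4, N, monotonicity rule, $\forall\varphi\to\Box_0\varphi$ |
| Pullout | $(\Box_0\varphi\wedge\forall\psi)\leftrightarrow\Box_0(\varphi\wedge\forall\psi)$ |
| Tot | $\forall(\Box\varphi\to\Box\psi)\vee\forall(\Box\psi\to\Box\varphi)$ |

**Theorem 1.** *$\mathsf L_B$ is sound and weakly complete for $\mathscr L$ over $g$-models. Satisfiability of $\mathscr L$-formulas in $g$-models is NP-complete.*

**Evidence dynamics.** Update cannot be handled by reduction axioms. Take the margins of Example 1, with unit weights and $E=\{X\}$, and compare the model obtained by changing $\mu(b,c)$ to $-1$. Both rank $c$ above $b$ above $f$, so they agree on all formulas without announcements. They disagree on $[!\neg f]Bb$. By Lemma 1, this formula has no static equivalent over $g$-models.

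The next lemma shows how much announcements add. A *positive system* is a finite set of constraints $F>H$ or $F=H$. Both sides are given by circuits built with $+$ and $\times$ from $1$ and variables $z_1,\dots,z_k$.

**Lemma 3 (Encoding).** *From a positive system $S$ one can compute in polynomial time a formula $\varphi_S\in\mathscr L^!_<$ such that:*

1. *if $S$ has a solution in $K_{>0}$, then $\varphi_S$ is satisfiable in a $K$-tournament model;*
2. *in any $K$-tournament model satisfying $\varphi_S$, the ratios $z_i=x(V(p_i))/x(V(p_0))$ form a positive solution of $S$, where $x(\cdot)$ denotes total weight.*

*The formula has no $\Box_0$. Its announcements are unnested disjunctions of at most five atoms. If $S$ has no equations, then $\varphi_S\in\mathscr L^!$.*

Without the strict modality, no formula can force irrational values. The reason is that $\Box$ can tie the *best* states of two propositions, but cannot tie all their states.

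**Lemma 4 (Rational approximation).** *A formula of $\mathscr L^!$ that is satisfiable in an $\mathbb R$-tournament model is satisfiable in a $\mathbb Q$-tournament model.*

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. It lies between NP and PSPACE [9].

**Theorem 2.** *Satisfiability of $\mathscr L^!$-formulas in $g$-models is $\exists\mathbb R$-complete. Moreover, there are satisfiable $\mathscr L^!$-formulas of size polynomial in $n$ all of whose $g$-models have more than $2^{2^n}$ states.*

## 3 The Logics of Strict Plausibility and Weighted Evidence

**Strict plausibility.** Let $\mathrm{H10}(\mathbb Q)$ be the problem of deciding whether a polynomial with integer coefficients, in any number of variables, has a rational zero.

**Theorem 3.** *Satisfiability of $\mathscr L^!_<$-formulas in $g$-models is equivalent to $\mathrm{H10}(\mathbb Q)$ under polynomial-time many-one reductions.*

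The satisfiable formulas are thus recursively enumerable. So the valid formulas are recursively enumerable exactly when $\mathrm{H10}(\mathbb Q)$ is decidable. The 2026 preprints [2, 12] establish that it is not. Granting their result, the logic is undecidable and has no sound and complete effective proof system. None of our theorems depends on these preprints.

**Weighted evidence.** A *weighted Borda model* assigns a real reliability $\lambda_i>0$ to each source and a real prior weight $x_w>0$ to each state. Its scores are
$$\mathrm{sc}(w)=\sum_v\sum_i x_v\lambda_i\,m_i(w,v),$$
where $m_i$ is the margin of $R_i$ alone. Update keeps the weights.

**Theorem 4.** *The weighted Borda models with all $x_w=1$ satisfy the same $\mathscr L^!_<$-formulas as the unweighted Borda models. So do those with all $\lambda_i=1$. Over all weighted Borda models, satisfiability for $\mathscr L^!_<$ is $\exists\mathbb R$-complete.*

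For instance, let $S$ be the equation $z_1^2=2$. Then $\neg\varphi_S$ is valid in Borda models, and refuting it requires weights on both sources and states.

## 4 Conclusions and Future Work

Under Borda aggregation, the static language sees only a total preorder, while update gives access to the products of multiplicities and margins behind it. Several questions remain.

- *A fixed number of sources.* Lemma 1 uses unboundedly many sources, and our results do not cover a fixed bound.
- *Other actions.* We have not treated evidence addition or upgrade.
- *Axioms for update.* Theorem 2 makes the logic of $\mathscr L^!$ decidable, but does not supply a perspicuous proof system.

## PROOFS APPENDIX

### PROOF OF LEMMA 1

A $g$-model can be read as a $\mathbb Q$-tournament model. Give every state weight $1$, and put $\mu=g\circ m$ and $E=\{R_i[u]\mid i\in I,u\in W\}$. Scores agree after every update. The two clauses for $\Box_0$ also agree, because $w\in R_i[u]$ implies $w\in R_i[w]\subseteq R_i[u]$.

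Conversely, let $T$ be a $\mathbb Q$-tournament model. After rescaling, we may assume that all weights and margins are integers.

**Step 1: States and target margins.** Choose an integer $L\ge3$ that bounds all $|\mu(a,c)|$. Let
$$W=\{(a,j,r)\mid a\in X,\ 1\le j\le x_a,\ 0\le r<L\},$$
and let $f:W\to X$ be the projection. Put
$$d\big((a,j,r),(c,j',r')\big)=\begin{cases}\operatorname{sgn}\mu(a,c)&\text{if }(r+r')\bmod L<|\mu(a,c)|,\\0&\text{otherwise.}\end{cases}$$
The matrix $d$ is antisymmetric, and for all $w\in W$ and $c\in X$,
$$\sum_{v\in f^{-1}(c)}g(d(w,v))=g(1)\,x_c\,\mu(f(w),c).\tag{1}$$

**Step 2: Evidence.** Call a total preorder on $W$ *blank* if its top class meets every fibre of $f$. The following adapts McGarvey's construction [10] so that the added orders are invisible to $\Box_0$.

*Claim.* Every antisymmetric integer matrix on $W$ is the margin matrix of a finite family of blank orders.

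*Proof.* Let $D_u$ put $u$ at the bottom and tie all other states. For $u\ne v$, let $D_{uv}$ put $v$ at the bottom, put $u$ next, and tie all other states on top. These orders are blank, since fibres have at least three elements.

Let $\Delta_{uv}$ have entry $1$ at $(u,v)$, entry $-1$ at $(v,u)$, and zeros elsewhere. The margin matrix of $D_{uv}$ is the sum of those of $D_u$ and $D_v$, plus $\Delta_{uv}$. The margin matrices of all the $D_t$, $t\in W$, sum to zero. So $D_{uv}$ together with the orders $D_t$ for $t\notin\{u,v\}$ has margin matrix $\Delta_{uv}$. Every antisymmetric integer matrix is a sum of such matrices. ∎

For each $e\in E$, take the order that ties $f^{-1}(e)$ on top and ties the remaining states below. For $e=X$ this is $W^2$. By the Claim, we can add blank orders so that the total margin matrix is $d$. Pull the valuation back along $f$, and call the resulting model $M$.

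**Step 3: Truth.** We show by induction on $\varphi$ that, for all $P\subseteq X$ and $w\in f^{-1}(P)$,
$$M|f^{-1}(P),w\models\varphi\iff T|P,f(w)\models\varphi.$$
By (1), the score of $w$ is $g(1)s_P(f(w))$. This handles $\Box$ and $\Box^<$.

For $\Box_0$, consider the image of $R[w]\cap f^{-1}(P)$ under $f$. If $R$ comes from a set $e$ containing $f(w)$, the image is $e\cap P$. For every other evidence order it is $P$. Since $X\in E$, the images are exactly the sets $e\cap P$ with $f(w)\in e\in E$.

An announcement replaces $P$ by a subset of $P$, to which the induction hypothesis applies. The other cases are immediate. ∎

### PROOF OF LEMMA 2

Let $T,a_0\models\varphi$. Each subformula occurrence $\alpha$ is evaluated in a model $T|P_\alpha$, where it has an extension $Q_\alpha\subseteq P_\alpha$. The root has $P_\varphi=X$. In $\alpha=[!\psi]\chi$ we have $P_\psi=P_\alpha$ and $P_\chi=Q_\psi$. In all other cases immediate subformulas inherit $P_\alpha$. If $P_\alpha$ is empty, so is $Q_\alpha$.

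**Step 1: Few evidence sets.** For $\alpha=\Box_0\psi$, put
$$e_\alpha=\bigcup\{e\in E\mid e\cap P_\alpha\subseteq Q_\psi\}.$$
Replace $E$ by the family consisting of $X$ and these sets. By induction, no $Q_\alpha$ changes. Indeed, $e_\alpha$ witnesses $\alpha$ wherever $\alpha$ was true. Conversely, a new set that witnesses $\alpha$ at $a$ includes an old set that does so.

**Step 2: Witnesses.** Mark $a_0$ and the following points, whenever they exist:

- for $\alpha$ of the form $\forall\psi$, $\Box\psi$ or $\Box^<\psi$, a point of $P_\alpha\setminus Q_\psi$ that maximizes $s_{P_\alpha}$ on that set;
- for $\alpha=\Box_0\psi$ and each $e\in E$, a point of $(e\cap P_\alpha)\setminus Q_\psi$.

At most $1+n(n+1)$ points are marked.

**Step 3: Preserving scores.** We use a support reduction in the manner of [6], and then rebuild the margins. Choose a basis $b_1,\dots,b_r$, with $r\le n$, for the span of the indicator functions of the sets $P_\alpha$. Let $b(a)$ be the column vector of their values at $a$. Put
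$$\sigma(a)=\sum_c x_c\,\mu(a,c)\,b(c),\qquad G=\sum_a x_a\,b(a)b(a)^{\mathsf T},\qquad H=\sum_a x_a\,b(a)\sigma(a)^{\mathsf T}.$$
The matrix $G$ is positive definite. Since $\mu$ is antisymmetric, $H^{\mathsf T}=-H$.

By Carathéodory's theorem for cones, a positive combination of vectors in $K^{2r^2}$ is a positive combination of at most $2r^2$ of them. Apply this to the contribution of the unmarked points to $(G,H)$. We obtain a set $Y$ containing the marked points, and weights $x'\in K_{>0}^Y$ for which the sums defining $G$ and $H$ are unchanged. Moreover,
$$|Y|\le1+n(n+1)+2n^2\le5n^2.$$
For $a,c\in Y$ define
$$\mu'(a,c)=\sigma(a)^{\mathsf T}G^{-1}b(c)-b(a)^{\mathsf T}G^{-1}\sigma(c)-b(a)^{\mathsf T}G^{-1}HG^{-1}b(c).$$
This is antisymmetric, and
$$\sum_{c\in Y}x'_c\,\mu'(a,c)\,b(c)^{\mathsf T}=\sigma(a)^{\mathsf T}-b(a)^{\mathsf T}G^{-1}H^{\mathsf T}-b(a)^{\mathsf T}G^{-1}H=\sigma(a)^{\mathsf T}.$$
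Each indicator function of a set $P_\alpha$ is a linear combination of the $b_j$. Hence $s'_{P_\alpha\cap Y}(a)=s_{P_\alpha}(a)$ for all $a\in P_\alpha\cap Y$.

**Step 4: Truth.** Restrict $E$ and $V$ to $Y$. By induction, $\alpha$ has extension $Q_\alpha\cap Y$ in the new model updated to $P_\alpha\cap Y$. For the modalities, true instances remain true because scores are unchanged and points have only been removed. False instances are refuted by marked points. For $[!\psi]\chi$, the induction hypothesis for $\psi$ shows that $\chi$ is evaluated on $P_\chi\cap Y$. So $\varphi$ holds at $a_0$.

Finally, take $5n^2$ potential points. Introduce unknowns for their weights and margins. Introduce also $0/1$-valued unknowns for membership in the domain, the evidence sets, the relevant $V(p)$, and the sets $P_\alpha,Q_\alpha$. The satisfaction clauses become a quantifier-free condition of polynomial size on these unknowns. ∎

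### PROOF OF THEOREM 1

Soundness is routine. In particular, Tot holds because the upsets of a total preorder are nested.

For completeness, let $\varphi$ belong to a maximal consistent set $\Gamma_0$. Let $W^c$ consist of the maximal consistent sets with the same $\forall$-formulas as $\Gamma_0$. We use two standard facts about normal modalities:

- $\forall\psi\in\Gamma_0$ iff $\psi$ belongs to every member of $W^c$;
- if $\Box\psi\notin\Gamma\in W^c$, then some member of $W^c$ omits $\psi$ and contains every $\chi$ with $\Box\chi\in\Gamma$.

Let $\Sigma$ be the set of subformulas of $\varphi$, and let $X=\{\Gamma\cap\Sigma\mid\Gamma\in W^c\}$ with the canonical valuation. Put $a\le c$ iff every formula $\Box\psi\in a$ is in $c$. By Tot, this preorder is total. Choose an integer-valued function $\rho$ that represents it, and put $x_a=1$ and $\mu(a,c)=\rho(a)-\rho(c)$. The scores then induce $\le$. Let $E$ consist of $X$ and the sets $e_\theta=\{a\mid\Box_0\theta\in a\}$ for $\Box_0\theta\in\Sigma$.

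We show by induction that a formula of $\Sigma$ holds at $a=\Gamma\cap\Sigma$ iff it belongs to $a$. The cases of $\forall$ and $\Box$ follow from the two facts and axioms T and 4.

If $\Box_0\psi\in a$, then $a\in e_\psi\subseteq[\![\psi]\!]$ by T. Conversely, suppose $a\in e\subseteq[\![\psi]\!]$. If $e=X$, then $\forall\psi\in\Gamma$, so $\Box_0\psi\in\Gamma$. If $e=e_\theta$, then $\Gamma$ contains $\Box_0\theta$ and $\forall(\Box_0\theta\to\psi)$. By 4 and Pullout, it contains $\Box_0(\Box_0\theta\wedge\forall(\Box_0\theta\to\psi))$. Monotonicity gives $\Box_0\psi\in\Gamma$.

So $\varphi$ is satisfiable in a $\mathbb Q$-tournament model, and by Lemma 1 in a $g$-model.

The truth of a static formula depends only on $E$, $V$ and the total preorder given by the scores. As just seen, every total preorder arises from some $\mu$. By Lemmas 1 and 2, it suffices to guess these three objects on at most $5n^2$ points. This gives membership in NP, and hardness is inherited from propositional logic. ∎

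### PROOF OF LEMMA 3

Throughout, $\bowtie$ stands for either $>$ or $=$. We work with a finite set of *labels* $A,B,\dots$, carrying unknown positive weights and unknown antisymmetric margins in $K$. A *comparison* is a condition $s_P(A)\bowtie s_P(B)$, where $P$ is a set of labels and $A,B\in P$ are distinct.

**Step 1: From comparisons to formulas.** Given a finite set of comparisons, take an atom $p_A$ for each label and write $p_P=\bigvee_{A\in P}p_A$. Form the conjunction of:

- $\exists p_A$ for each $A$, and $\forall\neg(p_A\wedge p_B)$ for $A\neq B$;
- $\forall[!p_P](p_A\to\Box\neg p_B)$ for each comparison $s_P(A)>s_P(B)$;
- $\forall[!p_P]\big((p_A\vee p_B)\to\Box^<\neg(p_A\vee p_B)\big)$ for each comparison $s_P(A)=s_P(B)$.

A solution of the comparisons gives a model of this formula with one point per label.

Conversely, take any $K$-tournament model of the formula. Put
$$\bar x_A=x(V(p_A)),\qquad\bar\mu(A,C)=\frac1{\bar x_A\bar x_C}\sum_{a\in V(p_A)}\ \sum_{c\in V(p_C)}x_ax_c\,\mu(a,c).$$
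Then $\bar\mu$ is antisymmetric. The sum $\sum_{C\in P}\bar x_C\bar\mu(A,C)$ is the weighted average score of the $p_A$-points after announcing $p_P$. The conjunct for a comparison says that each $p_A$-point has a higher score than each $p_B$-point, or the same score, respectively. Averaging shows that $(\bar x,\bar\mu)$ solves the comparisons.

**Step 2: Definable conditions.** Call a condition *definable* if there is a set of comparisons, possibly using fresh labels, such that an assignment satisfies the condition iff it extends to a solution of the comparisons. An extension assigns only the weights of fresh labels and the margins involving a fresh label. Definable conditions can therefore be conjoined and used in further definitions, with disjoint fresh labels for each use. Fresh weights are taken to be $1$, and unmentioned fresh margins to be $0$.

The following conditions are definable. When $\bowtie$ is $>$, only strict comparisons are used.

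(a) *$\mu(A,B)\bowtie0$.* For $P=\{A,B\}$ we have $s_P(A)-s_P(B)=(x_A+x_B)\mu(A,B)$.

(b) *$\mu(A,C)\bowtie\mu(B,C)$, for distinct $A,B,C$.* Take a fresh label $O$. Require
$$\mu(O,A)\bowtie0,\qquad s_{\{A,O,C\}}(A)\bowtie s_{\{A,O,C\}}(O),$$
$$\mu(B,O)\bowtie0,\qquad s_{\{O,B,C\}}(O)\bowtie s_{\{O,B,C\}}(B).$$
The two score comparisons read
$$x_C\big(\mu(A,C)-\mu(O,C)\big)\bowtie(x_A+x_O)\,\mu(O,A),$$
$$x_C\big(\mu(O,C)-\mu(B,C)\big)\bowtie(x_O+x_B)\,\mu(B,O).$$
So the requirements imply the condition. Conversely, let $\mu(O,C)$ be the mean of $\mu(A,C)$ and $\mu(B,C)$. Take $\mu(O,A)$ and $\mu(B,O)$ to be zero in the case of $=$, and sufficiently small and positive in the case of $>$.

By antisymmetry, $\mu(C,A)\bowtie\mu(C,B)$ is definable too.

(c) *$\mu(A,B)\bowtie\mu(C,D)$, for $A\ne B$ and $C\ne D$.* Take fresh $O,O'$ and use (b) four times:
$$\mu(A,B)\bowtie\mu(O,B)\bowtie\mu(O,O')\bowtie\mu(C,O')\bowtie\mu(C,D).$$
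The three intermediate margins are distinct fresh unknowns, so they can be interpolated.

(d) *$\sum_{l=1}^r x_{C_l}\,\mu(A_l,B_l)\bowtie0$, for distinct $C_1,\dots,C_r$ and $A_l\ne B_l$.* Take fresh $A,O$, and let $P=\{A,O,C_1,\dots,C_r\}$. Require, for all $l$,
$$\mu(A_l,B_l)\bowtie\mu(A,C_l),\qquad\mu(O,C_l)\bowtie0,\qquad\mu(O,A)\bowtie0,\qquad s_P(A)\bowtie s_P(O).$$
The last requirement reads
$$\sum_l x_{C_l}\mu(A,C_l)\ \bowtie\ \sum_l x_{C_l}\mu(O,C_l)+(x_A+x_O)\mu(O,A).$$
So the requirements imply the condition. Conversely, put $\mu(A,C_l)=\mu(A_l,B_l)-\delta$ and $\mu(O,C_l)=\mu(O,A)=\delta$. Here $\delta=0$ in the case of $=$, and $\delta>0$ is sufficiently small in the case of $>$.

(e) *$x_A\bowtie x_C$, $\ x_A+x_B\bowtie x_C$ and $x_C\bowtie x_A+x_B$, for distinct labels.* Take fresh $O,O'$ with $t=\mu(O,O')>0$. Multiply the condition by $t$ and use (d), noting that $-t=\mu(O',O)$.

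(f) *$x_Ax_B\bowtie x_Cx_D$, for distinct labels.* Take two positive margins $t,t'$ between fresh labels. By (d), we can require $x_At\bowtie x_Ct'$ and $x_Bt'\bowtie x_Dt$. Together these say
$$x_A/x_C\ \bowtie\ t'/t\ \bowtie\ x_D/x_B.$$
Such $t,t'$ exist exactly when the condition holds.

**Step 3: Circuits.** Take a label $Z_0$ for the constant $1$ and a label $Z_i$ for each $z_i$, with atoms $p_0$ and $p_i$. The *value* of a label $A$ is $x_A/x_{Z_0}$.

For each constraint $F\bowtie H$, use separate circuits for $F$ and $H$. Insert an identity gate on every wire, including the output wires, and give every gate a fresh label. This makes the labels in each requirement below distinct. For a gate with value $y$, let $y^*$ be the result of applying its operation to the values of its inputs. Require:

- $y^*\bowtie y$ at each gate of $F$;
- $y\bowtie y^*$ at each gate of $H$;
- that the output value of $F$ stands in relation $\bowtie$ to that of $H$.

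All of these are instances of (e) and (f). For example, a product gate $C$ of $F$ with inputs $A,B$ gives $x_Ax_B\bowtie x_Cx_{Z_0}$.

For an equation, the requirements evaluate both circuits exactly. For an inequality, monotonicity of $+$ and $\times$ on positive numbers shows that they underestimate $F$ and overestimate $H$. In either case they imply the constraint.

Conversely, take a positive solution of $S$. For an equation, evaluate both circuits exactly. For an inequality, put $y=(1-\delta)y^*$ in $F$ and $y=(1+\delta)y^*$ in $H$. By continuity, a small rational $\delta>0$ satisfies the output requirement.

Each gate contributes a bounded number of comparisons, each involving at most five labels. Step 1 now yields $\varphi_S$. ∎

### PROOF OF LEMMA 4

Let $T$ be an $\mathbb R$-tournament model. We give each point one extra copy for each update it survives, and arrange that this copy is its best representative after that update.

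Choose $\varepsilon>0$ such that $(|X|+1)\varepsilon$ is smaller than every non-zero difference $|s_P(a)-s_P(c)|$ with $a,c\in P\subseteq X$. Put
$$X'=X\cup\{(a,Q)\mid a\in Q\subseteq X\}.$$
Let $f:X'\to X$ fix $X$ and send $(a,Q)$ to $a$. Write $P'=f^{-1}(P)$.

**Step 1: A limiting configuration.** For non-empty $Q$, let $u_Q(c)=\varepsilon/|Q|$ if $c\in Q$, and $u_Q(c)=-\varepsilon$ otherwise. The sum $\sum_{c\in P}u_Q(c)$ equals $\varepsilon$ when $P=Q$. For $P\ne Q$ it lies in $[-|X|\varepsilon,\varepsilon)$.

Keep the weights and margins on $X$. For now, give the new points weight $0$ and margin $0$ against each other. For $c\in X$ put
$$\mu'((a,Q),c)=\mu(a,c)+u_Q(c)/x_c,$$
and extend by antisymmetry. For $a\in P$ we then have
$$s'_{P'}(a)=s_P(a),\qquad s'_{P'}(a,Q)=s_P(a)+\sum_{c\in P}u_Q(c).$$
For each $P$ and each value $t$ of $s_P$ on $P$, put $\theta_{P,t}=t+\varepsilon$. The following hold:

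1. $s'_{P'}(a,P)=\theta_{P,s_P(a)}$ for each $a\in P$;
2. $s'_{P'}(w)<\theta_{P,s_P(f(w))}$ for each $w\in P'$ not of the form $(a,P)$;
3. $s'_{P'}(w)>\theta_{P,t}$ for each $w\in P'$ and each value $t<s_P(f(w))$.

**Step 2: Making it rational.** Treat the weights on $X'$, the margins (one for each unordered pair) and the numbers $\theta_{P,t}$ as variables. The indices $t$ stay fixed.

The equation in item 1 for $(a,P)$ contains the variable $\mu'((a,P),a)$ with coefficient $x'_a$. This variable occurs in no other equation of item 1. Solve each equation for its own such variable. This expresses these variables as rational functions of the remaining ones, with rational coefficients. The functions are continuous near the configuration of Step 1, where $x'_a=x_a>0$.

Now give the remaining variables nearby rational values, with all weights positive. Item 1 holds by construction. The finitely many strict inequalities in items 2 and 3 persist. Pulling back $E$ and $V$ along $f$ gives a $\mathbb Q$-tournament model $T'$.

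**Step 3: Truth.**

*Claim.* For $w\in P'$, the map $f$ sends $\{v\in P'\mid s'_{P'}(v)\ge s'_{P'}(w)\}$ onto $\{c\in P\mid s_P(c)\ge s_P(f(w))\}$.

*Proof.* If $s_P(f(v))<s_P(f(w))$, then items 1–3 give
$$s'_{P'}(v)\le\theta_{P,s_P(f(v))}<s'_{P'}(w).$$
So the image is contained in the second set. Now let $c$ belong to that set. The point $(c,P)$ has score at least $\theta_{P,s_P(f(w))}$. This follows from item 1 if $s_P(c)=s_P(f(w))$, and from item 3 otherwise. By items 1 and 2, its score is therefore at least $s'_{P'}(w)$. ∎

By induction, $T'|P',w\models\varphi$ iff $T|P,f(w)\models\varphi$, for all $\varphi\in\mathscr L^!$, all $P$ and all $w\in P'$. The Claim handles $\Box$. The other cases hold because $E$ and $V$ were pulled back and $f$ maps $P'$ onto $P$. ∎

### PROOF OF THEOREM 2

By Lemmas 1 and 4, an $\mathscr L^!$-formula is satisfiable in a $g$-model iff it is satisfiable in an $\mathbb R$-tournament model. Lemma 2 gives membership in $\exists\mathbb R$.

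For hardness, we use the fact that real solvability of a finite system of strict polynomial inequalities with integer coefficients is $\exists\mathbb R$-complete ([14]; see [9, Proposition 3.5]). Write each variable as a difference of two positive variables, and write $1=2-1$ and $0=1-1$. Represent each subterm as a difference of two circuits without subtraction, using
$$(a-b)(c-d)=(ac+bd)-(ad+bc)$$
for products. In polynomial time, this gives a positive system $S$ without equations that has a positive solution iff the original system is solvable. By Lemma 3, the formula $\varphi_S\in\mathscr L^!$ is satisfiable exactly in that case.

For the size bound, let $S$ consist of $z_1>4$ and $z_{i+1}>z_i^2$ for $1\le i<n$. Then $\varphi_S$ is satisfiable. Read any $g$-model of it as a tournament model with unit weights. Lemma 3 gives $|V(p_n)|/|V(p_0)|>2^{2^n}$. ∎

### PROOF OF THEOREM 3

The substitution in the previous proof turns a polynomial equation over $\mathbb Q$ into a positive system. Lemmas 1 and 3 with $K=\mathbb Q$ then reduce $\mathrm{H10}(\mathbb Q)$ to satisfiability.

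Conversely, Lemmas 1 and 2 reduce satisfiability to the existential theory of the ordered field $\mathbb Q$. This reduces to $\mathrm{H10}(\mathbb Q)$ in the standard way. Eliminate negations, so that all atoms have the form $t=0$ or $t>0$. By Lagrange's theorem, $t>0$ can be replaced by $t(y_1^2+y_2^2+y_3^2+y_4^2)=1$ with fresh unknowns. Disjunctions of equations become products, and conjunctions become sums of squares. Naming each intermediate term by a fresh unknown keeps the degrees bounded and the size polynomial. A final sum of squares gives a single equation. ∎

### PROOF OF THEOREM 4

As in Lemma 1, a weighted Borda model can be read as an $\mathbb R$-tournament model, with $\mu=\sum_i\lambda_im_i$.

Suppose all $x_w=1$. For every subset $P$ and every two of its states, record how their scores compare after updating to $P$. Together with the conditions $\lambda_i>0$, these comparisons form a finite system of linear equations and strict inequalities in the $\lambda_i$, with integer coefficients. It has a real solution, and hence a rational one. Substituting that solution changes no truth value and gives a $\mathbb Q$-tournament model. Lemma 1 then supplies an unweighted Borda model. If instead all $\lambda_i=1$, apply the same argument to the $x_w$.

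For the last assertion, we realize an arbitrary $\mathbb R$-tournament model $T$ as a weighted Borda model. Let $W=X\times\{1,2,3\}$, with projection $f$, and give $w$ the weight $x_{f(w)}$. Take the target margins to be $d(w,v)=\mu(f(w),f(v))$.

Every antisymmetric real matrix is a non-negative combination of the matrices $\Delta_{uv}$. So Step 2 of Lemma 1 realizes $d$ using positive real reliabilities. Step 3 applies unchanged, with scores $3s_P(f(w))$.

Weighted Borda models and $\mathbb R$-tournament models therefore satisfy the same formulas. Membership in $\exists\mathbb R$ follows from Lemma 2, and hardness from the reduction in Theorem 2. ∎
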